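\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.0cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled,noend]{algorithm2e}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\textnormal{OPT}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\textnormal{poly}}
\newcommand{\conv}{\textnormal{conv}}
\newcommand{\spn}{\textnormal{span}}
\newcommand{\ov}{\textnormal{ov}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{Faster and Deterministic Optimization with Multiple Knapsack Constraints via Packing Templates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiple knapsack constraint requires that the selected items can be packed into given bins of arbitrary capacities. Fairstein, Kulik and Shachnai gave randomized approximation algorithms for modular and submodular maximization under $d$ such constraints, in some cases together with a matroid, a matroid intersection or a matching. We strengthen every part of their main theorem.

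For modular objectives we give a deterministic approximation scheme, which is an {\em efficient} scheme when $d=1$. With a matroid, and hence for Multiple-Choice Multiple Knapsack, its dependence on $\eps$ is $2^{O(\eps^{-1}\log^2\eps^{-1})}$. Under the Exponential Time Hypothesis this exponent is optimal up to the logarithmic factors. For submodular objectives with a matroid we obtain the optimal ratios up to $\eps$, deterministically in the monotone case. With two matroids or a matching we obtain deterministic ratios $\frac12-\eps$ (monotone) and $\frac14-\eps$ (non-monotone). The main tool replaces a multiple knapsack constraint by a matroid computed from a fractional packing.
\end{abstract}

\section{Introduction}

Many applications of the Knapsack problem involve more than one container: files are placed on disks, and jobs on servers. A {\em multiple knapsack constraint} (MKC) models this by asking that the selected items be distributed among bins of given capacities. Unlike an ordinary budget, an MKC is NP-hard even to verify, which makes it difficult to combine with other constraints.

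Fairstein, Kulik and Shachnai~\cite{FKS} showed that a constant number of MKCs can nevertheless be handled at almost no loss in the approximation ratio. Their algorithm samples a set from a fractional solution and proves, through {\em fractional grouping}, that the sample can usually be packed. It is randomized, and the number of items it guesses is exponential in $1/\eps$. It also leaves open three of the nine combinations of objective and additional constraint that they consider.

We address these three points with a {\em packing template}. This is a collection of empty slots, computed from a fractional solution and placed in the bins before any item is chosen. The sets that fit into the slots form a matroid, described by upper bounds on the number of heavy items. The items can then be chosen by matroid intersection or by local search.

\subsection{Problem Definition}
\label{sec:def}

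We use the model of~\cite{FKS}. An MKC over a set $I$ of $n$ items is a triple $(w,B,W)$, where $B$ is a set of bins, and $w$ and $W$ give non-negative rational weights to the items and capacities to the bins. A set $S\subseteq I$ is {\em packable} if it can be partitioned among the bins so that each bin $b$ receives weight at most $W(b)$.

An instance of {\em $d$-MKCP} is $\cT=(I,(\mathcal K_t)_{t=1}^d,\II,f)$, and $|\cT|$ is its encoding size. Each $\mathcal K_t$ is an MKC. The function $f:2^I\to\mathbb R_{\ge0}$ is {\em submodular}, i.e., $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$, and is given by a value oracle. It is {\em modular} if equality always holds, and {\em monotone} if $f(S)\le f(T)$ for $S\subseteq T$. The additional constraint $\II\subseteq 2^I$ consists of the independent sets of a matroid, the common independent sets of two matroids, or the matchings of a graph with edge set $I$. Matroids are given by independence oracles, and $\II=2^I$ counts as a matroid.

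A {\em solution} is a set $S\in\II$ that is packable in all $d$ MKCs; an algorithm must also output the packings. The goal is to maximize $f(S)$, and $\OPT$ denotes the maximum.

\subsection{Our Results}

Let $\chi$ be the optimal ratio for non-monotone submodular maximization over a matroid, determined by Chen, Gao, Lin, Sun and Zhang~\cite{CGLSZ}. It satisfies $0.464<\chi<0.471$~\cite{AD26,CGLSZ}. Table~\ref{tab} compares the following theorem with Theorem~1.1 of~\cite{FKS}.

\begin{thm}
\label{thm:main}
For every fixed $d\ge1$ and $\eps>0$ the following polynomial-time algorithms exist.
\begin{enumerate}
\item A deterministic $(1-\eps)$-approximation for modular $d$-MKCP with a matroid, matroid intersection or matching constraint. For $d=1$ the running time is $2^{\poly(1/\eps)}\cdot|\cT|^{O(1)}$. For $d=1$ and a matroid it is $2^{O(\eps^{-1}\log^2\eps^{-1})}\cdot|\cT|^{O(1)}$.
\item For monotone $d$-MKCP, a deterministic $(1-e^{-1}-\eps)$-approximation with a matroid constraint, and a deterministic $(\frac12-\eps)$-approximation with a matroid intersection or matching constraint.
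\item For non-monotone $d$-MKCP, a randomized $(\chi-\eps)$-approximation with a matroid constraint,\footnote{This algorithm calls the solver of~\cite{CGLSZ}. As in that paper, its arithmetic operations are counted at unit cost.} and a deterministic $(\frac14-\eps)$-approximation with a matroid intersection or matching constraint.
\end{enumerate}
All the deterministic algorithms run in time $|\cT|^{\poly(d/\eps)}$.
\end{thm}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|c|c|}
\hline
Additional constraint & & Modular & Monotone & Non-monotone\\
\hline\hline
None & \cite{FKS} & PTAS$^*$ & $1-e^{-1}$\,$^*$ & $0.385^*$\\
 & here & PTAS; EPTAS if $d=1$ & $1-e^{-1}$ & $\chi^*$\\
\hline
Matroid & \cite{FKS} & PTAS$^*$ & $1-e^{-1}$\,$^*$ & open\\
 & here & PTAS; EPTAS if $d=1$ & $1-e^{-1}$ & $\chi^*$\\
\hline
Two matroids or a matching & \cite{FKS} & PTAS$^*$ & open & open\\
 & here & PTAS; EPTAS if $d=1$ & $1/2$ & $1/4$\\
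\hline
\end{tabular}
\caption{Ratios for $d$-MKCP, up to $\eps$. A star marks a randomized algorithm. An efficient PTAS (EPTAS) is a polynomial-time approximation scheme whose exponent of $|\cT|$ does not depend on $\eps$.}
\label{tab}
\end{table}

In Multiple-Choice Multiple Knapsack the objective is modular, $d=1$, and a solution may use at most one item from each class of a given partition. The best previous result we know of is the randomized PTAS of~\cite{FKS}. Since the classes define a matroid, we get the following.

\begin{thm}
Multiple-Choice Multiple Knapsack has a deterministic EPTAS with running time $2^{O(\eps^{-1}\log^2\eps^{-1})}\cdot|\cT|^{O(1)}$.
\end{thm}

Several parts of Theorem~\ref{thm:main} are tight. For $d\ge2$ there is no EPTAS unless $\textnormal{W}[1]=\textnormal{FPT}$~\cite{KS10}. For $d=1$ and $\II=2^I$, the Exponential Time Hypothesis excludes time $2^{o(1/\eps)}\cdot|\cT|^{O(1)}$~\cite{JLL16}. With polynomially many value queries, the ratios $1-e^{-1}$ and $\chi$ cannot be improved even for a matroid alone~\cite{NW78,CGLSZ}.

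We do not claim that $\frac12$ and $\frac14$ are optimal. They are the best published ratios we know of for two matroids or a matching without any knapsack constraint~\cite{LSV10,FNSW11}. Also, the increase from $0.385$ to $\chi$ is due to the continuous solver of~\cite{CGLSZ}. What is new in that part is the combination of MKCs with a matroid.

\subsection{Related Work}

Chekuri and Khanna~\cite{CK05} gave a PTAS for Multiple Knapsack, which is modular $1$-MKCP with $\II=2^I$. Jansen~\cite{Ja12} gave an EPTAS with dependence $2^{O(\eps^{-1}\log^4\eps^{-1})}$. Doron-Arad, Kulik and Shachnai~\cite{DKSa,DKSb} obtained EPTASs for a {\em single} bin together with a matroid, two matroids or a matching. Our EPTAS covers both of these settings, and it uses their idea of representative sets.

For a monotone objective and one MKC, the ratio $1-e^{-1}-\eps$ is due to Fairstein et al.~\cite{FKNRS}. Sun, Zhang and Zhang~\cite{SZZ} obtained it deterministically, for one MKC and no additional constraint. Buchbinder and Feldman~\cite{BF24}, following Filmus and Ward~\cite{FW14}, obtained it deterministically for a matroid alone. We use their potential function.

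More is known when every MKC has one bin; see~\cite{KST13,CVZ10,CVZ11,SSS19}. The analysis of local search for two matroids is due to Lee, Sviridenko and Vondr\'ak~\cite{LSV10}, and an efficient form of their exchange lemma appears in~\cite{CVZ11}.

\subsection{Technical Overview}

Sort the items from heaviest to lightest, and let $y$ be a solution of the configuration linear program. We cut the mass of $y$ into consecutive groups of sizes $1,3,5,\ldots$, and round the weights in each group down. Forming groups from a fractional solution is the idea of~\cite{FKS}, which extends linear grouping~\cite{FL81}. We use a single grouping for all bins, whatever their capacities.

As in~\cite{KK82}, we then take a sequence of basic solutions. When only the $j$ heaviest groups are constrained, at most $j$ bins are fractional. These sets of bins are nested, and this lets us place all but $j$ of the first $j^2$ slots, for every $j$ at once. A prefix of mass $M$ therefore loses only $O(\sqrt M)$ slots.

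For $d=1$ and a matroid, weighted matroid intersection now selects the items. In general we run a local search that pays a quadratic penalty for exceeding the prefix masses of $y$. A local optimum either has high value, or the penalty gives a direction from $y$ towards the optimal solution. Online gradient descent on $y$ ensures that the first case eventually occurs.

\medskip
\noindent{\bf Organization.}
Section~\ref{sec:templates} constructs templates. Section~\ref{sec:single} gives the EPTAS for one MKC and a matroid, and Section~\ref{sec:general} treats the general case. The appendices contain the remaining proofs.

\section{Packing Templates}
\label{sec:templates}

Throughout, $p\ge20d$ is an integer and $\delta=1/p$; eventually $p=\Theta(d/\eps)$. We write $x(S)=\sum_{i\in S}x_i$ and $z_+=\max\{z,0\}$, and $\conv(\II)$ is the convex hull of the vectors $\one_S$, $S\in\II$.

Fix an MKC $(w,B,W)$ and number the items so that $w(1)\ge\dots\ge w(n)$. A {\em prefix} is a set $\{1,\dots,i\}$ with $0\le i\le n$. When there are several MKCs, each has its own order and its own prefixes.

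\begin{definition}
A {\em configuration} of bin $b$ is a set $C\subseteq I$ with $w(C)\le W(b)$. A {\em fractional packing} gives each bin an explicitly listed probability distribution over its configurations. Its {\em content} is the vector $y$ in which $y_i$ is the expected number of bins containing $i$. The {\em packing polytope} is the set of all contents.
\end{definition}

The packing polytope contains $\one_S$ for every packable $S$. Whenever an algorithm receives or produces a point of this polytope, the point comes with a fractional packing.

\begin{definition}
A {\em template} is a vector $s\in\mathbb Z_{\ge0}^I$ together with a feasible placement in the bins of $s_i$ {\em slots} of weight $w(i)$, for each $i\in I$. A set $S$ {\em fits} $s$ if $|S\cap P|\le s(P)$ for every prefix $P$.
\end{definition}

If $S$ fits $s$, then its $k$-th heaviest item can take the place of the $k$-th heaviest slot, so we obtain a packing of $S$. The sets that fit $s$ form a laminar matroid. Its polytope consists of the $x\in[0,1]^I$ with $x(P)\le s(P)$ for all prefixes $P$.

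For $x\in\mathbb R^I_{\ge0}$ and $h\ge0$, let $x^{[h]}$ be $x$ with its first $h$ units of mass deleted. Thus $0\le x^{[h]}\le x$, and $x^{[h]}(P)=(x(P)-h)_+$ for every prefix $P$.

\begin{lemma}[Packing Templates]
\label{lem:template}
Given a fractional packing with content $y$, one can compute in polynomial time a template $s$ such that, for every prefix $P$,
$$s(P)\ \ge\ y(P)-3\sqrt{y(P)}\ \ge\ (1-\delta)\,y(P)-3p .$$
\end{lemma}

\begin{proof}
The second inequality holds since $3\sqrt z\le\delta z+9p/4$. Let $Y_i=y_1+\dots+y_i$ and $\tau=\lfloor\sqrt{Y_n}\rfloor$. If $\tau=0$ take $s=0$. Otherwise, for $1\le j\le\tau$ let $q_j=\min\{i\mid Y_i\ge j^2\}$ and $\omega_j=w(q_j)$. A slot of {\em type} $j$ is a slot for the item $q_j$.

\smallskip\noindent{\em Grouping.}
Draw $\nu$ uniformly from $(0,1]$. Give an item $i$ with $y_i>0$ the type $j\le\tau$ if $Y_{i-1}+\nu y_i\in((j-1)^2,j^2]$, and no type if there is no such $j$. If $i$ has type $j$ then $Y_{i-1}<j^2$, so $i\le q_j$ and $w(i)\ge\omega_j$.

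For each bin $b$, draw its configuration independently of $\nu$ and count its items by type. This gives a distribution over vectors $c\in\mathbb Z_{\ge0}^\tau$ with $\omega\cdot c\le W(b)$. The types change at no more than $\tau$ values of $\nu$, so these distributions can be listed in polynomial time. Over all bins, the expected number of items of type $j$ is the length of $((j-1)^2,j^2]$, which is $2j-1$.

\smallskip\noindent{\em Basic solutions.}
We run stages $j=\tau,\tau-1,\dots,1$. In stage $j$, consider the non-negative solutions of the following system. The variables are the probabilities that are currently positive. The equations state that the probabilities of each bin sum to one, and that the expected number of items of type $k$ is $2k-1$ for each $k\le j$. Replace the current distributions by a basic solution.

A basic solution has at most $|B|+j$ positive entries. Hence the set $B_j$ of bins that still have two or more vectors in their support satisfies $|B_j|\le j$. Supports only shrink, so $B_1\subseteq\dots\subseteq B_\tau$. A bin $b\notin B_j$ has a single vector $c^b$, and keeps it in all later stages.

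\smallskip\noindent{\em Placing the slots.}
For each type $k$ and each bin $b\notin B_k$, put $c^b_k$ slots of type $k$ in $b$. Let $U_b\ge0$ be the capacity of $b$ that remains free. The number of missing slots of type $k$ is
$$r_k=2k-1-\sum_{b\notin B_k}c^b_k .$$
This is a non-negative integer, as it equals the expected number of items of type $k$ in the bins of $B_k$ after stage $k$.

Fix $j$. After stage $j$, the bins of $B_j$ hold in expectation $r_k+\sum_{b\in B_j\setminus B_k}c^b_k$ items of each type $k\le j$. Therefore
$$\sum_{k\le j}\omega_kr_k+\sum_{k\le j}\ \sum_{b\in B_j\setminus B_k}\omega_kc^b_k\ \le\ \sum_{b\in B_j}W(b).$$
The double sum is exactly the weight of the slots already placed in $B_j$. Thus
\begin{equation}
\label{eq:volume}
\sum_{k\le j}\omega_kr_k\le\sum_{b\in B_j}U_b\qquad(1\le j\le\tau).
\end{equation}

Order $B_\tau$ so that every $B_j$ is an initial segment, and represent these bins by consecutive closed intervals of lengths $U_b$, starting at $0$. On the same line, again from $0$, lay out the missing slots in order of type. A slot contained in the interval of a bin is put in that bin, and the other slots are discarded.

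By~\eqref{eq:volume}, a discarded slot of type at most $j$ has the right endpoint of a bin of $B_j$ in its interior. Hence there are at most $j$ such slots, and the template has at least $j^2-j$ slots of types $1,\dots,j$.

Finally, let $P$ be a prefix, $u=\sqrt{y(P)}$ and $j=\lfloor u\rfloor$. Then $q_1,\dots,q_j\in P$, so $s(P)\ge j^2-j\ge u^2-3u$. The last inequality holds at $u=j$ and at $u=j+1$, and by convexity in between.
\end{proof}

The next lemma finds the content to which we apply Lemma~\ref{lem:template}. It is proved in Appendix~\ref{app:search} by standard first-order methods.

\begin{lemma}
\label{lem:search}
Let $Q$ be the product of the packing polytopes of $d$ MKCs. Suppose a procedure maps each $y\in Q$ to a rational vector $a(y)\in[0,1]^{dn}$. With $\poly(|\cT|,p)$ calls and additional time, one can deterministically compute a list of points of $Q$ with the following property. For every $o\in Q\cap[0,1]^{dn}$, some listed $y$ satisfies $a(y)\cdot(o-y)\le\delta$.
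\end{lemma}

\section{One Multiple Knapsack Constraint and a Matroid}
\label{sec:single}

We begin with a normalization that is used in the rest of the paper. Delete every item $i$ for which $\{i\}$ is not a solution. Then $\OPT$ lies between $f_{\max}=\max_{|S|\le1}f(S)$ and $(n+1)f_{\max}$. The case $f_{\max}=0$ is trivial. Otherwise we try $O(\log n)$ scalings of $f$, stop each run at its time bound, and keep the best solution. So we may assume
$$1\le\OPT\le2 .$$

In this section $d=1$ and $f$ is modular. Before scaling, we drop the constant $f(\emptyset)$ and delete the items of non-positive marginal value. Then $f(S)=\pi(S)$ for {\em profits} $\pi_i\in(0,2]$.

The next two lemmas limit which profitable items are used and where they are placed. The first adapts the representative sets of~\cite{DKSa,DKSb}; see also~\cite{HW23}. The separate treatment of the largest bins follows~\cite{Ja12}. Both lemmas hold for all three types of $\II$, and are proved in Appendix~\ref{app:reduction}.

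\begin{lemma}
\label{lem:rep}
Let $1/\theta$ be a positive integer and $k=2p/\theta$. In time $4^k\cdot\poly(|\cT|,k)$ one can compute $Z\subseteq I$ with $|Z|\le k4^k$, such that some solution of profit at least $(1-3\delta)\OPT$ has all its items of profit above $\theta$ in $Z$. If $\II$ is a matroid, then $|Z|\le k^2$ and the time is $\poly(|\cT|,k)$.
\end{lemma}

\begin{lemma}
\label{lem:top}
Let $O$ be a solution, $h$ a positive integer, and $H\subseteq O$ with $|H|\le h$. There is a set $O'$ with $H\subseteq O'\subseteq O$ and $\pi(O')\ge(1-\delta)\pi(O)$, and a packing of $O'$ that puts $H$ in the $2ph$ largest bins.
\end{lemma}

Now let $\II$ be a matroid. Set $m=4p^3$ and $\theta=\delta/m$. The {\em top bins} are the $m$ largest bins, or all bins if there are fewer. Let $Q$ be the packing polytope of the other bins. Define $n_0=0$ and $n_{j+1}=\lfloor(1+\delta)n_j\rfloor+1$.

We build a template from three parts. The first, $s^1$, is guessed, and serves the items of profit above $\theta$ in the top bins. The second fills the free capacity of the top bins, whose total we denote by $U$. The third uses the other bins. Given $s^1$, let $X$ be the polytope of triples $x=(x^1,x^2,x^3)$ of vectors in $\mathbb R^I_{\ge0}$ such that
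\begin{itemize}
\item $x^1+x^2+x^3\in\conv(\II)$, and $x^1(P)\le s^1(P)$ for every prefix $P$;
\item $w\cdot x^2\le U$, and $x^2_i=0$ whenever $\pi_i>\theta$;
\item $x^3_i=0$ whenever $\pi_i>\delta^2$.
\end{itemize}
For $y\in Q$, let $(x(y),a(y))\in X\times[0,1]^I$ be a saddle point of
$$\cL_y(x,a)=\pi\cdot(x^1+x^2+x^3)-a\cdot(x^3-y),$$
where $x$ maximizes and $a$ minimizes. One can separate over $X$ in polynomial time, and therefore also optimize over it. Hence the linear programs for $x(y)$ and $a(y)$ are solvable in polynomial time by the ellipsoid method~\cite{GLS}.

\begin{algorithm}[ht]
\DontPrintSemicolon
Compute the set $Z$ of Lemma~\ref{lem:rep} for $\theta$.\;
\ForAll{$\tau\ge0$ with $n_\tau\le2/\theta$, and all $q_1,\dots,q_\tau\in Z$}{
Let $s^1$ have $n_j-n_{j-1}$ slots for $q_j$, $1\le j\le\tau$. Pack them into the top bins, or skip this guess if that is impossible.\label{step:dp}\;
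\ForAll{$y$ listed by Lemma~\ref{lem:search} for $Q$ and $a(\cdot)$}{
Let $x=x(y)$. Create slots so that each prefix $P$ has $\lfloor x^2(P)\rfloor$ of them. Lay them along the free capacity of the top bins and discard those that cross from one bin to another. Call the result $s^2$.\label{step:pour}\;
Let $s^3$ be the template of Lemma~\ref{lem:template} for $y$.\;
Find a most profitable set in $\II$ that fits $s^1+s^2+s^3$, by weighted matroid intersection.\label{step:mi}\;
}}
Return the best set found.\;
\caption{Modular $1$-MKCP with a Matroid Constraint}
\label{alg:single}
\end{algorithm}

\begin{lemma}
\label{lem:single}
Algorithm~\ref{alg:single} returns a solution of profit $(1-O(\delta))\OPT$ in time $2^{O(p\log^2p)}\cdot|\cT|^{O(1)}$.
\end{lemma}

\begin{proof}
Since $n_{j+1}>(1+\delta)n_j$ and $2/\theta=8p^4$, we have $\tau=O(p\log p)$. Also $|Z|=p^{O(1)}$, so there are $2^{O(p\log^2p)}$ guesses. Step~\ref{step:dp} is a dynamic program over the top bins, whose state records how many slots of each $q_j$ have been placed. It has at most $(8p^4+1)^\tau=2^{O(p\log^2p)}$ states per bin. All other steps take time $\poly(|\cT|,p)$.

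The vector $w$ is a non-negative combination of indicators of prefixes. So the slots created in Step~\ref{step:pour} weigh at most $w\cdot x^2\le U$. At most $m-1$ of them are discarded, which gives $s^2(P)\ge x^2(P)-m$. Thus $s^1+s^2+s^3$ is a template, and the output is a solution.

Apply Lemma~\ref{lem:rep}, and then Lemma~\ref{lem:top} to the at most $2p^2$ items of profit above $\delta^2$. We get a packed solution $O$ with $\pi(O)\ge(1-4\delta)\OPT$. Let $O_1$ and $O_2$ be its items in the top bins with profit above $\theta$ and at most $\theta$, respectively, and let $O_3$ be the rest. Then $O_1\subseteq Z$, $|O_1|\le2/\theta$, and the profits in $O_3$ are at most $\delta^2$.

Consider the guess in which $\tau$ is the largest index with $n_\tau\le|O_1|$, and $q_j$ is the $n_j$-th item of $O_1$. The slots of $q_j$ can take the places of the items of $O_1$ in positions $n_{j-1}+1,\dots,n_j$. Hence Step~\ref{step:dp} succeeds and $w(O_2)\le U$. If $n_j\le|O_1\cap P|<n_{j+1}$, then $s^1(P)\ge n_j\ge|O_1\cap P|/(1+\delta)$. Therefore
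$$x^*=\left(\tfrac1{1+\delta}\one_{O_1},\ \one_{O_2},\ \one_{O_3}\right)\in X .$$

Since $\one_{O_3}\in Q$, some listed $y$ has $a(y)\cdot(\one_{O_3}-y)\le\delta$. Write $x=x(y)$ and $a=a(y)$, and let $\tilde x^3$ be the coordinatewise minimum of $x^3$ and $y$. Profits on the support of $x^3$ are at most $1$, so the saddle point property gives
\begin{align*}
\pi\cdot(x^1+x^2+\tilde x^3)&\ge\pi\cdot(x^1+x^2+x^3)-\sum_i(x^3_i-y_i)_+\\
&=\cL_y(x,a)\ \ge\ \cL_y(x^*,a)\ \ge\ (1-\delta)\pi(O)-\delta .
\end{align*}
Let $z=x^1+(x^2)^{[m]}+((1-\delta)\tilde x^3)^{[3p]}$. The two deletions of mass cost profit at most $m\theta+3p\delta^2=4\delta$, so $\pi\cdot z\ge(1-O(\delta))\OPT$. The vector $z$ lies in $\conv(\II)$, and $z(P)\le(s^1+s^2+s^3)(P)$ for every prefix $P$. The intersection of two matroid polytopes is integral~\cite{Sc03}, so Step~\ref{step:mi} finds a set of profit at least $\pi\cdot z$.
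\end{proof}

\section{Approximation Algorithm}
\label{sec:general}

We now prove the remaining parts of Theorem~\ref{thm:main}. Set
$$K=48dp^6\qquad\text{and}\qquad\xi=2dKp .$$
An instance is {\em restricted} if $f(\{i\})-f(\emptyset)\le\OPT/\xi$ for all $i\in I$. The following lemma is proved in Appendix~\ref{app:reduction}. Its first part is the usual enumeration, as in~\cite{FKS}.

\begin{lemma}
\label{lem:reduction}
An $\alpha$-approximation for restricted instances yields an $\alpha$-approximation for all instances with the same types of $f$ and $\II$, using $|\cT|^{O(d\xi)}$ calls. For modular $1$-MKCP it also yields an $\alpha(1-4\delta)$-approximation, using $2^{\poly(p)}\cdot|\cT|^{O(1)}$ calls and additional time.
\end{lemma}

Fix a restricted instance with $1\le\OPT\le2$. Let $Q$ be the product of its $d$ packing polytopes, and fix $y=(y^1,\dots,y^d)\in Q$. We compare sets with $y$ on a geometric sequence of prefixes.

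\begin{definition}
A {\em checkpoint} is a pair $r=(t,j)$, where $1\le t\le d$ and $j$ runs from $0$ to the first index with $K(1+\delta)^j\ge y^t(I)$. Let $c_r=K(1+\delta)^j$. Let $P_r$ be the longest prefix of $\mathcal K_t$ with $y^t(P_r)\le c_r$, and put $\ell_r=y^t(P_r)$. For $S\subseteq I$ let
$$u_r(S)=\left(\frac{|S\cap P_r|}{c_r}-1\right)_+ .$$
The {\em overflow} of $S$ is $\ov(S)=\max_ru_r(S)$.
\end{definition}

Summing a geometric series gives
\begin{equation}
\label{eq:sum}
\sum_r\frac1{c_r}\le\frac{2dp}K=\frac{\delta^5}{24}.
\end{equation}

We use a standard property of a submodular function $h$ on a set $X$. Order $X$, and let $\mu_i$ be the marginal value of $i$ with respect to its predecessors. Then $\mu_i\le h(\{i\})-h(\emptyset)$ and
\begin{equation}
\label{eq:linear}
h(Y)\ge h(\emptyset)+\mu(Y)\quad\text{for all }Y\subseteq X,\text{ with equality for }Y=X .
\end{equation}

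\begin{lemma}[Trimming]
\label{lem:trim}
Given $y$ and $S\in\II$, one can compute in polynomial time a solution $S'\subseteq S$ with
$$f(S')\ge\left(\frac{1-2\delta}{1+\ov(S)}\right)^df(S)-\delta\cdot\OPT .$$
\end{lemma}

\begin{proof}
Let $\rho=(1-2\delta)/(1+\ov(S))$, and let $s^t$ be the template of Lemma~\ref{lem:template} for $y^t$. For a prefix $P$ of $\mathcal K_t$, take the first checkpoint $r=(t,j)$ with $y^t(P)\le c_r$. Then $P\subseteq P_r$ and $c_r\le K+(1+\delta)y^t(P)$. Hence
\begin{equation}
\label{eq:trim}
\rho\,|S\cap P|\le(1-2\delta)c_r\le K+(1-\delta)y^t(P)\le s^t(P)+2K .
\end{equation}

Define $\mu$ as in~\eqref{eq:linear} for $f$ on $S$, so that $\mu_i\le\OPT/\xi$. Let $S_0=S$. For $t=1,\dots,d$, use the greedy algorithm to find a subset $S_t\subseteq S_{t-1}$ that fits $s^t$ and maximizes $\mu$. By~\eqref{eq:trim}, the vector $(\rho\one_{S_{t-1}})^{[2K]}$, taken in the order of $\mathcal K_t$, lies in the matroid polytope of $s^t$. So $\mu(S_t)\ge\rho\,\mu(S_{t-1})-2K\cdot\OPT/\xi$.

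It follows that $\mu(S_d)\ge\rho^d\mu(S)-\delta\cdot\OPT$. The set $S'=S_d$ fits all $d$ templates, and the claim follows from~\eqref{eq:linear} and $f(\emptyset)\ge0$.
\end{proof}

To find a valuable set of small overflow we use local search with the penalty
$$\psi(S)=8p^3\sum_ru_r(S)^2 .$$
A {\em state} is a set $S\in\II$, whose items may carry colors. A {\em potential} is a function $g$ on states with $0\le g\le p\cdot f(S)$. A {\em move} leads to another state. It adds a set $A\subseteq I\setminus S$ and removes a set $R\subseteq S$, with $|A|,|R|\le p$, and it may change colors. The potential and the available moves are chosen in Lemma~\ref{lem:ratios}.

At a state $S$ define
$$a_r=8p^3\left(\frac{2u_r(S)}{c_r}+\frac p{c_r^2}\right),\qquad a^t=\sum_{r=(t,j)}a_r\one_{P_r},\qquad D(O)=\sum_ra_r\bigl(|O\cap P_r|-\ell_r\bigr).$$
The function $D$ is modular and monotone. With $a=(a^1,\dots,a^d)$ and $o=(\one_O,\dots,\one_O)$, we have $D(O)=a\cdot(o-y)$.

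\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A point $y\in Q$, a potential $g$, and a rule specifying the available moves.}
Set $S\leftarrow\emptyset$.\;
\While{$f(S)<2$ and some available move increases $g-\psi$ by more than $\delta/n$}{Apply such a move.\;}
Return $S$ and the vector $a$ at $S$.\;
\caption{Local Search with a Penalty}
\label{alg:local}
\end{algorithm}

Consider moves $e$ at $S$, with added sets $A_e$, removed sets $R_e$ and weights $\lambda_e\ge0$. We call this family {\em directed at} $O\subseteq I$ if
$$\sum_e\lambda_e\le n,\qquad\sum_e\lambda_e\one_{A_e}\le\one_{O\setminus S},\qquad\sum_e\lambda_e\one_{R_e}=\one_{S\setminus O}.$$
We write $\Delta_eg$ for the change in $g$ caused by $e$, and likewise for other functions.

\begin{lemma}
\label{lem:local}
Algorithm~\ref{alg:local} makes at most $2np^2+1$ moves. Its output satisfies $\ov(S)\le\delta$ and $a\in[0,1]^{dn}$. If $f(S)<2$, then every family of available moves directed at a set $O$ satisfies
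$$\sum_e\lambda_e\Delta_eg\le D(O)+2\delta .$$
\end{lemma}

\begin{proof}
The value $g-\psi$ starts non-negative and increases. At every visited state with $f(S)<2$ we therefore have $0\le\psi\le g<2p$. This bounds the number of moves, and shows that such a state has overflow at most $\delta/2$. One more move adds at most $p/K\le\delta/2$ to the overflow. Thus $\ov(S)\le\delta$, and~\eqref{eq:sum} gives $\sum_ra_r\le8p^3\sum_r1/c_r\le1$.

For real $z$ and $h$ we have $(z+h)_+^2\le z_+^2+2z_+h+h^2$. Also,
$$(|A_e\cap P_r|-|R_e\cap P_r|)^2\le p\,(|A_e\cap P_r|+|R_e\cap P_r|).$$
Write $o_r=|O\cap P_r|$, $\sigma_r=|S\cap P_r|$ and $u_r=u_r(S)$. Summing over the family,
$$\sum_e\lambda_e\Delta_e\psi\le8p^3\sum_r\left(\frac{2u_r(o_r-\sigma_r)}{c_r}+\frac{p\,(o_r+\sigma_r)}{c_r^2}\right).$$
If $u_r>0$ then $\sigma_r>c_r\ge\ell_r$, so in all cases $u_r(o_r-\sigma_r)\le u_r(o_r-\ell_r)$. Since $\sigma_r\le2c_r$, we also have $o_r+\sigma_r\le(o_r-\ell_r)+3c_r$. By~\eqref{eq:sum},
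$$\sum_e\lambda_e\Delta_e\psi\le D(O)+24p^4\sum_r\frac1{c_r}\le D(O)+\delta .$$
The stopping rule gives $\sum_e\lambda_e(\Delta_eg-\Delta_e\psi)\le\delta$. Adding the two bounds completes the proof.
\end{proof}

Directed families are supplied by the following form of the exchange lemma of~\cite{LSV10,CVZ11}. We include a proof in Appendix~\ref{app:exchange}.

\begin{lemma}
\label{lem:exchange}
Given $S,O\in\II$, one can compute in time $\poly(n,p)$ a family of moves at $S$ that is directed at $O$ and satisfies $\sum_e\lambda_e\one_{A_e}=(1-\delta)\one_{O\setminus S}$.
\end{lemma}

\begin{lemma}
\label{lem:ratios}
Restricted $d$-MKCP has a deterministic $(\alpha-O(d\delta))$-approximation in each of the following cases: $\alpha=1$ for modular $f$; $\alpha=\frac12$ for monotone $f$; $\alpha=\frac14$ for general $f$; and $\alpha=1-e^{-1}$ for monotone $f$ and a matroid. The running time is $\poly(|\cT|,p)$ in the modular case, and $|\cT|^{O(p)}$ in the others.
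\end{lemma}

\begin{proof}
Let $O$ be an optimal solution and $o=(\one_O,\dots,\one_O)\in Q$. For each $y\in Q$ we will compute a set $S\in\II$ with $\ov(S)\le\delta$, and a vector $a\in[0,1]^{dn}$, such that
\begin{equation}
\label{eq:goal}
f(S)\ge\alpha\cdot\OPT-a\cdot(o-y)-O(\delta).
\end{equation}
This suffices. Indeed, run Lemma~\ref{lem:search}, trim each set by Lemma~\ref{lem:trim}, and return the best result. For some listed $y$ we have $a\cdot(o-y)\le\delta$, and the corresponding solution has value at least $(\alpha-O(d\delta))\OPT$.

If a run of Algorithm~\ref{alg:local} reaches $f(S)\ge2$, we return $S$ with $a=0$, and~\eqref{eq:goal} holds. Assume from now on that this does not happen.

In the first three cases we use $g=f$ and no colors. By submodularity,
$$\Delta_ef\ge\bigl(f(S\cup A_e)-f(S)\bigr)+\bigl(f(S\setminus R_e)-f(S)\bigr).$$
Let $T\in\II$, and take the family of Lemma~\ref{lem:exchange} for $S$ and $T$. Apply~\eqref{eq:linear} to the submodular functions $A\mapsto f(S\cup A)$ on $T\setminus S$ and $R\mapsto f(S\setminus R)$ on $S\setminus T$. This gives
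$$\sum_e\lambda_e\Delta_ef\ge(1-\delta)\bigl(f(S\cup T)-f(S)\bigr)+f(S\cap T)-f(S).$$
If these moves are available, Lemma~\ref{lem:local} and $f(S\cap T)\ge0$ yield
\begin{equation}
\label{eq:lsv}
(2-\delta)f(S)\ge(1-\delta)\bigl(f(S\cup T)+f(S\cap T)\bigr)-D(T)-2\delta .
\end{equation}

\noindent{\em Modular objectives.}
At each state, compute $T\in\II$ maximizing the modular function $(1-\delta)f-D$, by weighted matroid intersection or weighted matching. Only the moves of Lemma~\ref{lem:exchange} for $S$ and $T$ are available, so a step takes time $\poly(|\cT|,p)$. As $f(S\cup T)+f(S\cap T)=f(S)+f(T)$, inequality~\eqref{eq:lsv} gives
$$f(S)\ge(1-\delta)f(T)-D(T)-2\delta\ge(1-\delta)f(O)-D(O)-2\delta .$$

\noindent{\em Monotone objectives.}
All moves are available. With $T=O$, inequality~\eqref{eq:lsv} gives $2f(S)\ge(1-\delta)f(O)-D(O)-2\delta$. We return $S$ and $a/2$.

\smallskip\noindent{\em General objectives.}
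As in~\cite{LSV10}, we search twice. The first run allows all moves and ends at $S_1$. The second allows all moves that add no item of $S_1$, and ends at $S_2$. Let $D_1,D_2$ be the corresponding functions, and let $O'=O\setminus S_1$. Since $(S_1\cup O)\cap(S_2\cup O')=O'$, submodularity and non-negativity give
$$f(S_1\cup O)+f(S_2\cup O')+f(S_1\cap O)\ge f(O')+f(S_1\cap O)\ge f(O).$$
Add~\eqref{eq:lsv} for $(S_1,O)$ and for $(S_2,O')$, and use $D_2(O')\le D_2(O)$. We obtain
$$2f(S_1)+2f(S_2)\ge(1-\delta)f(O)-D_1(O)-D_2(O)-4\delta .$$
We return the better set, and one quarter of the sum of the two vectors $a$.

\smallskip\noindent{\em Monotone objectives with a matroid.}
We use the potential of~\cite{BF24}. Each item of $S$ has one of $p$ colors. For a set $J$ of colors, let $S_J$ be the items whose color is in $J$, and let $\phi_k$ be the average of $f(S_J)$ over $|J|=k$. Set
$$g=\sum_{k=1}^p\frac{\beta_k}k\,\phi_k,\qquad\text{where }\beta_k=(1+\delta)^{k-1-p}.$$
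By monotonicity $0\le g\le p\cdot f(S)$. An available move removes at most one item and then inserts at most one item, possibly the same one, with any color.

By matroid exchange there is a partial pairing of $O$ with $S$ as follows.\footnote{Pad the smaller set with free elements and apply Corollary~39.12a of~\cite{Sc03}.} Each item of $S\cap O$ is paired with itself. If $i\in O$ is paired with $i'$ then $S-i'+i\in\II$, and if $i\in O$ is unpaired then $S+i\in\II$. For each $i\in O$ and each color, give weight $\delta$ to the move that removes the partner of $i$, if any, and inserts $i$ with that color. Give weight $1$ to the removal of each unpaired item of $S$. This family is directed at $O$.

Fix $J$ with $|J|=k$. Since $f$ is monotone and submodular, inserting $i$ with a color in $J$, after the removal, gains at least $f(S_J+i)-f(S_J)$. The weighted sum of the changes in $f(S_J)$ is thus at least
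\begin{align*}
&k\delta\sum_{i\in O}\bigl(f(S_J+i)-f(S_J)\bigr)-\sum_{i'\in S_J}\bigl(f(S_J)-f(S_J-i')\bigr)\\
&\qquad\ge k\delta\bigl(f(O)-f(S_J)\bigr)-\sum_{\kappa\in J}\bigl(f(S_J)-f(S_{J-\kappa})\bigr).
\end{align*}
Averaging over $J$ gives $\sum_e\lambda_e\Delta_e\phi_k\ge k\bigl(\delta f(O)-(1+\delta)\phi_k+\phi_{k-1}\bigr)$. Multiply by $\beta_k/k$ and sum over $k$. The sum telescopes, so
$$\sum_e\lambda_e\Delta_eg\ge\bigl(1-(1+\delta)^{-p}\bigr)f(O)-\phi_p+\beta_1\phi_0\ge(1-e^{-1}-\delta)f(O)-f(S).$$
Lemma~\ref{lem:local} now gives~\eqref{eq:goal}.
\end{proof}

In the last case we replace local search by a continuous solver and swap rounding, and again trim by Lemma~\ref{lem:trim}. The proof is in Appendix~\ref{app:nonmonotone}.

\begin{lemma}
\label{lem:chi}
For fixed $p$, restricted non-monotone $d$-MKCP with a matroid constraint has a polynomial-time randomized $(\chi-O(d\delta))$-approximation.
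\end{lemma}

Taking $p=\Theta(d/\eps)$ in Lemmas~\ref{lem:single}, \ref{lem:reduction}, \ref{lem:ratios} and~\ref{lem:chi} proves Theorem~\ref{thm:main}.

\begin{thebibliography}{99}\small
\bibitem{AD26} V.~Aggarwal and D.~Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.
\bibitem{Bi08} D.~Bienstock. Approximate formulations for 0-1 knapsack sets. {\em Oper. Res. Lett.}, 2008.
\bibitem{BF24} N.~Buchbinder and M.~Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. FOCS 2024.
\bibitem{CK05} C.~Chekuri and S.~Khanna. A polynomial time approximation scheme for the multiple knapsack problem. {\em SIAM J. Comput.}, 2005.
\bibitem{CVZ10} C.~Chekuri, J.~Vondr\'ak and R.~Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS 2010.
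\bibitem{CVZ11} C.~Chekuri, J.~Vondr\'ak and R.~Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. SODA 2011.
\bibitem{CGLSZ} S.~Chen, Y.~Gao, K.~Lin, X.~Sun and J.~Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.
\bibitem{DKSa} I.~Doron-Arad, A.~Kulik and H.~Shachnai. An EPTAS for budgeted matroid independent set. arXiv:2209.04654.
\bibitem{DKSb} I.~Doron-Arad, A.~Kulik and H.~Shachnai. An EPTAS for budgeted matching and budgeted matroid intersection via representative sets. arXiv:2302.05681.
\bibitem{FKNRS} Y.~Fairstein, A.~Kulik, J.~Naor, D.~Raz and H.~Shachnai. A $(1-e^{-1}-\eps)$-approximation for the monotone submodular multiple knapsack problem. ESA 2020.
\bibitem{FKS} Y.~Fairstein, A.~Kulik and H.~Shachnai. Modular and submodular optimization with multiple knapsack constraints via fractional grouping. arXiv:2007.10470.
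\bibitem{FNSW11} M.~Feldman, J.~Naor, R.~Schwartz and J.~Ward. Improved approximations for $k$-exchange systems. ESA 2011.
\bibitem{FL81} W.~Fernandez de la Vega and G.~Lueker. Bin packing can be solved within $1+\eps$ in linear time. {\em Combinatorica}, 1981.
\bibitem{FW14} Y.~Filmus and J.~Ward. Monotone submodular maximization over a matroid via non-oblivious local search. {\em SIAM J. Comput.}, 2014.
\bibitem{FT87} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. {\em Combinatorica}, 1987.
\bibitem{FW56} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. {\em Naval Res. Logist. Quart.}, 1956.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. {\em Geometric Algorithms and Combinatorial Optimization}. Springer, 1993.
\bibitem{HW23} C.-C.~Huang and J.~Ward. FPT-algorithms for the $\ell$-matchoid problem with a coverage objective. {\em SIAM J. Discrete Math.}, 2023.
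\bibitem{IK75} O.~Ibarra and C.~Kim. Fast approximation algorithms for the knapsack and sum of subset problems. {\em J. ACM}, 1975.
\bibitem{Ja12} K.~Jansen. A fast approximation scheme for the multiple knapsack problem. SOFSEM 2012.
\bibitem{JLL16} K.~Jansen, F.~Land and K.~Land. Bounding the running time of algorithms for scheduling and packing problems. {\em SIAM J. Discrete Math.}, 2016.
\bibitem{KK82} N.~Karmarkar and R.~Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. FOCS 1982.
\bibitem{KS10} A.~Kulik and H.~Shachnai. There is no EPTAS for two-dimensional knapsack. {\em Inform. Process. Lett.}, 2010.
\bibitem{KST13} A.~Kulik, H.~Shachnai and T.~Tamir. Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. {\em Math. Oper. Res.}, 2013.
\bibitem{LSV10} J.~Lee, M.~Sviridenko and J.~Vondr\'ak. Submodular maximization over multiple matroids via generalized exchange properties. {\em Math. Oper. Res.}, 2010.
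\bibitem{NW78} G.~Nemhauser and L.~Wolsey. Best algorithms for approximating the maximum of a submodular set function. {\em Math. Oper. Res.}, 1978.
\bibitem{Pr10} D.~Pritchard. An LP with integrality gap $1+\eps$ for multidimensional knapsack. arXiv preprint, 2010.
\bibitem{SSS19} K.~Sarpatwar, B.~Schieber and H.~Shachnai. Constrained submodular maximization via greedy local search. {\em Oper. Res. Lett.}, 2019.
\bibitem{Sc03} A.~Schrijver. {\em Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{SZZ} X.~Sun, J.~Zhang and Z.~Zhang. Simple deterministic approximation for submodular multiple knapsack problem. arXiv:2003.11450.
\bibitem{Zi03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.
\end{thebibliography}

\appendix

\section{Reduction to Restricted Instances}
\label{app:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
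Cut $(\theta,2]$ into at most $k$ intervals of length at most $\delta\theta$, and partition the items of profit above $\theta$ into classes accordingly. We let $Z$ be the union of sets $Z_C\subseteq C$, one for each class $C$, with the following property.
\begin{quote}
If $|Y|<k$, $i\in C\setminus Y$ and $Y+i\in\II$, then some $i'\in Z_C\setminus Y$ has $w(i')\le w(i)$ and $Y+i'\in\II$.
\end{quote}

For a matroid, run the greedy algorithm on $C$ in order of non-decreasing weight, and stop if $k$ items have been chosen. The chosen items of weight at most $w(i)$ either span $i$ or have rank $k$. In both cases one of them lies outside $\spn(Y)$.

For two matroids, build a binary tree of depth at most $2k-2$. Its nodes are pairs $(Y_1,Y_2)$, and its root is $(\emptyset,\emptyset)$. At a node, add to $Z_C$ a lightest item $i'\in C$ outside $\spn_1(Y_1)\cup\spn_2(Y_2)$, if there is one. The children are then $(Y_1+i',Y_2)$ and $(Y_1,Y_2+i')$.

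Given $Y$ and $i$, walk down from the root, keeping $Y_j\subseteq\spn_j(Y)$ for $j=1,2$. Then $i$ is a candidate at every visited node, so $w(i')\le w(i)$. If $i'\in\spn_j(Y)$ for some $j$, go to the $j$-th child; otherwise $i'$ is the required item. Each $Y_j$ is independent in matroid $j$, so $|Y_j|\le|Y|\le k-1$, and the walk ends inside the tree.

For a matching, a node is a set of vertices, $i'$ is a lightest edge of $C$ avoiding this set, and each child adds one endpoint of $i'$. The walk keeps the node within the at most $2k-2$ vertices covered by $Y$. Both trees have at most $4^k$ nodes.

Now let $S^*$ be optimal, and let $H$ be its items of profit above $\theta$. Then $|H|\le2/\theta=\delta k$. Let $X\supseteq H$ be the $k$ most profitable items of $S^*$, or all of them if there are fewer. Within $X$, replace the items of $H$ one at a time, using the property above. This gives $X'\in\II$ with $|X'|=|X|$, and loses profit at most $\delta\theta|H|\le\delta\cdot\OPT$.

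All but $2|H|$ items of $S^*\setminus X$ can be added to $X'$. For matroids, augment $X'$ from $S^*\setminus H$ in each matroid, which omits at most $|H|$ items per matroid. For a matching, omit the edges that touch a new edge. Each omitted item has profit at most $\OPT/k$, so this loses at most $2\delta\cdot\OPT$. The resulting set is packable, since every new item replaces an item that is at least as heavy.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
We may assume that there are more than $2ph$ bins. Among the $2ph$ largest, at least $ph$ hold no item of $H$. Empty the $h$ least profitable of these, which loses at most $\delta\pi(O)$. Move each item of $H$ that lies outside the $2ph$ largest bins into its own emptied bin.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Given a solution $G$ with its packings, and a set $I'\subseteq I\setminus G$, the {\em residual instance} has items $I'$, objective $f(G\cup\cdot)$, constraint $\{T\subseteq I'\mid T\cup G\in\II\}$, and the capacities left by $G$. After infeasible items are deleted, its objective and constraint have the original types. Adding $G$ to any of its solutions gives an original solution of the same value.

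For the first part, try all $G$ with $|G|\le\xi$ and all their packings, and let $I'$ consist of the items $i\notin G$ with $f(G+i)-f(G)\le f(G)/\xi$. The residual optimum is at least $f(G)$, so the residual instance is restricted.

Order an optimal solution $S^*$ greedily by marginal value. Consider the guess in which $G$ consists of its first $\min\{\xi,|S^*|\}$ items, packed as in $S^*$. The greedy marginals are non-increasing, so every item of $S^*\setminus G$ has marginal value at most $(f(G)-f(\emptyset))/\xi$ with respect to $G$. Hence this residual instance has optimum $\OPT$.

For the second part, apply Lemma~\ref{lem:rep} with $\theta=1/(2\xi)$, and let $I'$ be the items of profit at most $\theta$. Try all sets $G\subseteq Z\setminus I'$ in $\II$ with $|G|\le4\xi$, and all their packings into the $8p\xi$ largest bins. There are $2^{\poly(p)}$ guesses. By Lemmas~\ref{lem:rep} and~\ref{lem:top}, one of them has residual optimum at least $(1-4\delta)\OPT\ge\frac12$. By the choice of $\theta$, that residual instance is restricted.
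\end{proof}

\section{Short Exchanges}
\label{app:exchange}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
We first describe how to cut a cyclic sequence that alternates between $S\setminus O$ and $O\setminus S$. If it has more than $p$ items of $S$, take every {\em window} formed by $p$ consecutive items of $S$ and the $p-1$ items between them, with weight $\delta$. Otherwise take the whole sequence with weight $1-\delta$, and each single item of $S$ as a window with weight $\delta$. In both cases the items of $S$ are covered with weight $1$, and the items of $O$ with weight $1-\delta$.

For a matching, $S\triangle O$ consists of alternating paths and cycles. Close each path into a cyclic sequence, using one dummy item if its length is odd, and cut as above. A piece that contains an edge of $O$ contains the edges of $S$ that touch it. So every piece is a move.

For two matroids (possibly equal), add dummy elements that are free in both, so that $|S|=|O|$. Add one more free element $\star\notin S\cup O$. Define a digraph on $V=(S\triangle O)+\star$. For $i\in V\cap S$ and $j\in V\setminus S$, it has the arc $(i,j)$ if $S-i+j$ is independent in the first matroid, and the arc $(j,i)$ if this set is independent in the second. We use two facts about each matroid~\cite[Corollary~39.12a and Theorem~39.13]{Sc03}:
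\begin{enumerate}
\item Its arcs contain a perfect matching on $S\triangle O$.
\item If its arcs inside $C\subseteq V$ contain exactly one perfect matching of $C$, then $S\triangle C$ is independent in it.
\end{enumerate}

By the first fact, $S\triangle O$ splits into directed cycles. Cut them as above, and close each window into a directed cycle through $\star$. We get weighted cycles with at most $2p$ vertices and the required coverage. Call a cycle $C$ {\em bad} if $S\triangle C$ is dependent in one of the matroids. A cycle with two vertices is not bad.

Let $C$ be bad, say for the first matroid, and let $N_1,N_2$ be its arcs of the two kinds. By the second fact, the first matroid has another perfect matching $N_1'$ on the vertices of $C$. In the multigraph $N_1+N_1'+2N_2$ all in-degrees and out-degrees equal two. An arc of $N_1'\setminus N_1$ and a part of $C$ form a shorter cycle. Decompose the multigraph into cycles, starting with this one.

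At most one cycle in the decomposition visits every vertex of $C$. If there is one, discard it, and the rest cover each vertex once. Otherwise the cycles cover each vertex twice. So $C$ can be replaced by shorter cycles, of the same or half the weight, without changing the coverage.

Replace the bad cycles in order of decreasing length. After each length, use Carath\'eodory's theorem to keep at most $|V|$ cycles with the same coverage. This takes polynomial time and leaves no bad cycle.

Finally, delete the dummy elements and $\star$, and drop the empty moves. Every item is covered with weight at most one, so $\sum_e\lambda_e\le n$.
\end{proof}

\section{Searching the Packing Polytope}
\label{app:search}

We use online gradient descent~\cite{Zi03}, with projections computed by the Frank--Wolfe method~\cite{FW56}.

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Let $\eta=\delta/(dn)$ and $\zeta=\eta\delta/2$. Let $L=1+n\sum_t|B_t|^2$, where $B_t$ is the set of bins of the $t$-th MKC. Then $L$ bounds the squared diameter of $Q$.

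To {\em project} a point $u$, start from $z=0$ and repeat the following. Find one configuration per bin, with total content $q\in Q$, that maximizes $(u-z)\cdot q$ up to an additive $\zeta/4$. If $(u-z)\cdot(q-z)\le\zeta/4$, stop. Otherwise replace $z$ by $(1-\gamma)z+\gamma q$, where $\gamma=\zeta/(4L)$.

Each step decreases $\|u-z\|^2$ by at least $\gamma\zeta/2-\gamma^2L=\zeta^2/(16L)$. We only project points with $\|u\|\le\sqrt L+1$, so the number of steps is polynomial. Finding $q$ amounts to one knapsack problem per bin, each with polynomially bounded optimum, so the FPTAS of~\cite{IK75} gives the required additive error. The result $z$ comes with fractional packings, whose encoding size is bounded by a polynomial that does not depend on $u$.

At the end, $(u-z)\cdot(o-z)\le\zeta/2$ for all $o\in Q$. Expanding $\|u-o\|^2$ gives $\|z-o\|^2\le\|u-o\|^2+\zeta$.

Now let $y_1=0$, and let $y_{k+1}$ be the projection of $y_k+\eta\,a(y_k)$. If $a(y_k)\cdot(o-y_k)>\delta$, then
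$$\|y_{k+1}-o\|^2<\|y_k-o\|^2-2\eta\delta+\eta^2dn+\zeta=\|y_k-o\|^2-\zeta .$$
Since $\|y_1-o\|^2\le dn$, this cannot hold for all $k\le dn/\zeta=2(dnp)^2$. We list these points.
\end{proof}

\section{Non-Monotone Objectives with a Matroid}
\label{app:nonmonotone}

Here we prove Lemma~\ref{lem:chi}. The {\em multilinear extension} $F(x)$ is the expected value of $f$ on a set that contains each $i$ independently with probability $x_i$. All second partial derivatives of $F$ are non-positive. We use two known results.

\begin{thm}[{\cite[Theorem~1]{CGLSZ}}]
\label{thm:solver}
Let $G:[0,1]^n\to\mathbb R_{\ge0}$ be continuously differentiable, with $\nabla G(x)\ge\nabla G(x')$ whenever $x\le x'$. Let $\cP\subseteq[0,1]^n$ be non-empty, compact, convex and downward closed. For fixed $\delta>0$, a randomized polynomial-time algorithm returns $x\in\cP$ with $\E[G(x)]\ge(\chi-\delta)\max_{\cP}G$. It uses exact values and gradients of $G$, and linear maximization over $\cP$.
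\end{thm}

\begin{thm}[Swap rounding~\cite{CVZ10}]
\label{thm:swap}
Let $\II$ be a matroid and $x\in\conv(\II)$. One can sample in polynomial time a set $R\in\II$ with $\E[f(R)]\ge F(x)$,\footnote{Monotonicity is not needed. Pad with dummy elements so that $x$ lies in a base polytope. Each rounding step then has mean zero and a direction $\one_{\{i\}}-\one_{\{j\}}$, along which $F$ is convex.} such that for all $P\subseteq I$, $c\ge x(P)$ and $v>0$,
$$\Pr\bigl(|R\cap P|>(1+v)c\bigr)\le\exp\left(-\frac{cv^2}{2+v}\right).$$
\end{thm}

Theorem~\ref{thm:solver} needs exact oracles, which we have neither for the packing polytope nor for $F$. The next two lemmas supply them. The first uses the disjunctive relaxations of knapsack from~\cite{Bi08,Pr10}.

\begin{lemma}
\label{lem:relax}
For fixed $p$ there is a downward closed polytope $\cP\subseteq\conv(\II)$ that contains $\one_S$ for every solution $S$ and admits polynomial-time linear maximization. Given a rational $x\in\cP$, one can compute in polynomial time $y\in Q$ with $y^t\ge x/(1+\delta)$ for all $t$.
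\end{lemma}

\begin{proof}
Consider a bin $b$ of one MKC and a configuration $C$ of $b$ with $|C|\le p$. If $|C|<p$, let $Q_{b,C}=\{\one_C\}$. If $|C|=p$, let $Q_{b,C}$ consist of the $z\in[0,1]^I$ with $w\cdot z\le W(b)$ that agree with $\one_C$ on the shortest prefix containing $C$. Let $Q_b$ be the convex hull of all the $Q_{b,C}$. It contains every configuration of $b$. As the convex hull of $n^{O(p)}$ explicit polytopes, it has an extended formulation of polynomial size.

Let $\cP$ consist of the $x\in\conv(\II)$ such that, for each MKC, $x\le\sum_bz^b$ for some points $z^b\in Q_b$. Linear maximization over $\cP$ is polynomial by~\cite{GLS}. An arbitrary objective vector is first replaced by an equivalent one of polynomial size~\cite{FT87}.

Given $x\in\cP$, find the points $z^b$ and decompose them into vertices of the polytopes $Q_{b,C}$. An integral vertex is a configuration. Any other vertex $z$ has exactly one fractional coordinate $i$, and $i$ is no heavier than any item of $C$. Deleting any one item of $C+i$ from the support of $z$ therefore leaves a configuration. The average of these $p+1$ configurations is at least $z/(1+\delta)$. Substituting these averages gives the fractional packings.
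\end{proof}

\begin{lemma}
\label{lem:smooth}
For fixed $p$, using the value oracle of $f$, one can compute in polynomial time a random rational point $x\in\cP$ with $\E[F(x)]\ge(\chi-O(\delta))\OPT$.
\end{lemma}

\begin{proof}
We glue local estimates of $F$ by a partition of unity, as in Whitney's extension theorem. Our normalization gives $0\le f\le2n+2$. The partial derivatives of $F$ of order at most three are expectations of iterated differences of $f$. So they are $O(n)$ in absolute value, and can be estimated by sampling.

Let $\eta>0$ be a small rational, chosen below. For $k=0,\dots,n$, tile $\mathbb R^n$ by cubes of side $\eta$ with corners in $\eta\mathbb Z^n+\frac{k\eta}{n+1}\one$. For a cube $C$, let $b_C$ be a product of one cutoff function per coordinate. Each cutoff vanishes outside the corresponding side of $C$, and equals $1$ inside it at distance at least $\eta/(2n+2)$ from the endpoints. In between it is a rescaled copy of $6z^5-15z^4+10z^3$, so it is twice continuously differentiable.

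A coordinate of a point $x$ is at distance less than $\eta/(2n+2)$ from the grid of at most one tiling. As there are $n+1$ tilings, $b_C(x)=1$ for some $C$. Hence the functions $\varphi_C=b_C/\sum_{C'}b_{C'}$ sum to one, and their derivatives of order $j\le2$ are bounded by $n^{O(1)}\eta^{-j}$. At any point, only the at most $n+1$ cubes that contain it in their interior contribute.

For each cube $C$ that meets $[0,1]^n$, take the second-order Taylor polynomial of $F$ at the least point of $C\cap[0,1]^n$. Let $T_C$ be this polynomial with its coefficients estimated from fresh samples. Call $T_C$ {\em accurate} if every coefficient has error at most $\eta^3$. By Taylor's theorem, the derivatives of $T_C-F$ of order $j\le2$ are then bounded by $n^{O(1)}\eta^{3-j}$ on $C\cap[0,1]^n$.

Suppose all $T_C$ are accurate. By the product rule, $\sum_C\varphi_C(T_C-F)$ and its second derivatives are bounded by $n^{O(1)}\eta$. Choose $\eta=\delta/n^{O(1)}$ so that this bound is at most $\delta/n^2$, and define
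$$G(x)=\sum_C\varphi_C(x)T_C(x)+2\delta-\frac\delta{n^2}\Bigl(\sum_ix_i\Bigr)^2 .$$
Then $F\le G\le F+3\delta$, and all second partial derivatives of $G$ are non-positive. So Theorem~\ref{thm:solver} applies to $G$, and returns $x$ with $\E[F(x)]\ge(\chi-\delta)\OPT-3\delta$.

An exact value or gradient of $G$ needs only $n+1$ polynomials $T_C$. We sample each one when it is first needed, and store it. By Hoeffding's inequality, polynomially many samples make all the polynomials used accurate, except with probability $\delta/(2n+2)$.

For the analysis, draw all $T_C$ in advance and replace the inaccurate ones by exact Taylor polynomials. The guarantee above holds for the resulting function, and the actual run agrees with the run on it until an inaccurate $T_C$ is used. Since $0\le F\le2n+2$, this costs at most $\delta$ in expectation. (If the run exceeds its time bound or returns a point outside $\cP$, we take $x=0$.) Finally, round the coordinates of $x$ down to multiples of $\delta/n^2$, which loses $O(\delta)$.
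\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chi}]
Compute $x$ by Lemma~\ref{lem:smooth} and $y$ by Lemma~\ref{lem:relax}, and condition on them. Apply Theorem~\ref{thm:swap} to $x/(1+\delta)$ to get $R\in\II$, and return the solution $S'\subseteq R$ of Lemma~\ref{lem:trim}. Since $F$ is concave along non-negative directions and $F(0)\ge0$, we have $\E[f(R)]\ge F(x)/(1+\delta)$.

The value of $R$ may be correlated with its overflow $v=\ov(R)$. As in~\cite{KST13}, we handle this by comparing with $\OPT$. By Lemma~\ref{lem:trim} and $f(S')\le\OPT$,
\begin{equation}
\label{eq:final}
(1-2\delta)^df(R)\le(1+v)^d\bigl(f(S')+\delta\,\OPT\bigr)\le f(S')+\delta\,\OPT+2\bigl((1+v)^d-1\bigr)\OPT .
\end{equation}

Every checkpoint satisfies $x(P_r)/(1+\delta)\le\ell_r\le c_r$. For an integer $k\ge1$, Theorem~\ref{thm:swap}, the bound $c_r\ge K$ and~\eqref{eq:sum} give
$$\Pr(v>k\delta)\le\sum_re^{-c_rk\delta^2/3}\le e^{-Kk\delta^2/6}\sum_r\frac6{c_r\delta^2}\le\delta e^{-8k}.$$
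As $d\delta\le1$, it follows that
$$\E\bigl[(1+v)^d\bigr]\le(1+\delta)^d+\sum_{k\ge1}e^{k+1}\cdot\delta e^{-8k}=1+O(d\delta).$$
Taking expectations in~\eqref{eq:final}, first over $R$ and then over $x$, gives $\E[f(S')]\ge(\chi-O(d\delta))\OPT$.
\end{proof}

\end{document}
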